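\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\post}{\mathrm{post}}
\newcommand{\mean}{\mathrm{mean}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Bias}{Bias}
\numberwithin{equation}{section}

\begin{document}
\title{On the Self-Regularization of Uniform-Prior Posteriors over Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
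\maketitle

\begin{abstract}
The least squares estimator over a convex set $T$ is the mode of the posterior under the uniform prior on $T$. Shang recently obtained sharp rates for this mode by showing that it stays within one noise standard deviation of a penalized estimator whose penalty strength is not random. We ask whether the entire posterior behaves in this way, and prove that it does. Suppose that $T$ is defined by $m$ convex inequalities, the Gaussian noise has variance $\sigma^2$, and the likelihood is used at temperature $\tau^2$. Then the posterior is within expected squared Wasserstein distance $m(\sigma^2+\tau^2)$ of the posterior under one explicit deterministic Gibbs prior. This holds for every dimension, signal and fixed design, and the constant is optimal for all $m$, $\sigma$ and $\tau$. For one constraint, the bound extends to noise satisfying a Poincar\'e inequality. We deduce explicit instance-specific sharp rates for the posterior and its mean on all unconditional generalized Orlicz balls, and a coverage criterion for credible balls.
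\end{abstract}

\section{Introduction}\label{sec:intro}

We observe $y=\beta^\star+\xi$ in $\R^N$, where $\xi\sim\cN(0,\sigma^2I_N)$ and the signal $\beta^\star$ lies in a known closed convex set $T$ with nonempty interior. Two procedures use this knowledge and nothing else. Maximizing the likelihood over $T$ gives the least squares estimator (LSE) $\hat\beta$. Normalizing the likelihood over $T$ gives the uniform-prior posterior
\[
\Pi_T^y(dx)\propto e^{-|y-x|^2/(2\sigma^2)}\one_T(x)\,dx ,
\]
whose mode is $\hat\beta$. We want to determine, at each individual signal, the risks of a posterior draw and of the posterior mean:
\begin{equation}\label{eq:risks}
\cR_\post=\E\int|x-\beta^\star|^2\,\Pi_T^y(dx),\qquad
\cR_\mean=\E\Bigl|\int x\,\Pi_T^y(dx)-\beta^\star\Bigr|^2 .
\end{equation}

For the mode, Chatterjee \cite{Cha14} expressed the risk through localized Gaussian widths. Shang \cite{Sha26} obtained explicit rates on $\ell_q$ ellipsoids, $\ell_1$ balls and $kB_1^N\cap B_\infty^N$. His key step, which he calls self-regularization, is the following consequence of Gromov's waist theorem \cite{Gro03}.

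\begin{Theorem}[\cite{Sha26}, Proposition 3]\label{thm:shang}
Let $1<q<\infty$, $a_1,\dots,a_N>0$, $\Psi(x)=\sum_j|x_j/a_j|^q-1$ and $T=\{\Psi\le0\}$. There is a deterministic $\ell\ge0$ such that $\E|\hat\beta-\Prox_{\ell\Psi}(y)|^2\le\sigma^2$.
\end{Theorem}

The second estimator is also a posterior mode, for the Gibbs prior $\exp(-\ell\Psi/\sigma^2)$. So Theorem~\ref{thm:shang} says that two posteriors have nearby modes. Can the Gibbs prior be chosen so that the posteriors themselves are this close? The next example shows what this would give.

\begin{Example}\label{ex:intro}
On an $\ell_q$ ellipsoid, $\Pi_T^y$ is a Gaussian measure conditioned on an event whose probability may be exponentially small in $N$, and its coordinates are dependent. The Gibbs posterior is a product of $N$ measures on the line, so its risks are sums of scalar integrals. Theorem~\ref{thm:shang} does not compare the two measures, since a posterior can lie at distance of order $\sigma\sqrt N$ from its mode. Indeed, the risks \eqref{eq:risks} can be polynomially smaller or polynomially larger than the risk of the LSE; see Example~\ref{ex:sobolev}.
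\end{Example}

For a general convex set, Hartigan \cite{Har04} proved that $\cR_\mean\le N\sigma^2$. Much more is known for product priors; see \cite{KVZ11,CSV15,ADH21}. Replacing a conditioning by an exponential tilt is the subject of the Gibbs conditioning principle \cite{Csi84,DF88,DZ96,CCR24}. That theory treats additive constraints on independent variables. It gives convergence of marginals on a vanishing fraction of the coordinates, or bounds on the full relative entropy that grow with $N$. Kolesnikov and Milman \cite{KM18} compared the Poincar\'e constants of a log-concave measure and of one of its level sets. In all of these comparisons the tilt is fitted to one fixed measure. Here the measure depends on $y$, and the same tilt must serve for the different values of $y$.

Our contribution is the following.
\begin{framed}
\noindent A hard convex constraint can be exchanged for one deterministic Gibbs prior at the level of the whole posterior. The worst-case cost in expected squared Wasserstein distance is exactly $2\sigma^2$ per constraint, whatever the dimension.
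\end{framed}
We know of no earlier dimension-free bound of this kind for the posterior. We prove it at every temperature, and the bound of Theorem~\ref{thm:shang} reappears at temperature zero.

\subsection{Structure of this work}
Section~\ref{sec:main} states the comparison theorem and its statistical consequences, followed by examples and comments. Section~\ref{sec:analysis} proves the comparison theorem and its optimality. Appendix~\ref{app:rates} derives the consequences, and Appendix~\ref{app:aux} collects standard tools and the computations for the examples.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a vector-valued function on a unit cube. Inequalities between vectors are coordinatewise. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, or constants depending on the subscripts shown. The point $\Prox_h(y)$ minimizes $\frac12|y-x|^2+h(x)$. For a matrix $A$, let $W_A^2(\mu,\nu)$ be the infimum of $\E|A(X-X')|^2$ over couplings of $X\sim\mu$ and $X'\sim\nu$. Thus $W:=W_I$ is the quadratic Wasserstein distance. A random vector $\xi$ satisfies a Poincar\'e inequality with constant $\kappa^2$ if $\Var u(\xi)\le\kappa^2\E|\nabla u(\xi)|^2$ for all Lipschitz $u$. Labels (F1)--(F4) refer to the standard facts listed in Section~\ref{app:tools}.

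\section{Main Results}\label{sec:main}

\paragraph{Arbitrary convex constraints.}
The comparison holds in any fixed-design linear model $y=A\beta^\star+\xi\in\R^n$, where $A$ is an $n\times N$ matrix. The sequence model is the case $A=I_N$. Let $\Psi_1,\dots,\Psi_m:\R^N\to\R\cup\{+\infty\}$ be convex and lower semicontinuous. Put $\Psi=(\Psi_1,\dots,\Psi_m)$ and $T=\{\Psi\le0\}$. For a temperature $\tau^2>0$ and $\lambda\in(0,\infty)^m$, define the probability measures
\[
\Pi_T^y(dx)\propto e^{-|y-Ax|^2/(2\tau^2)}\one_T(x)\,dx,\qquad
\Pi_\lambda^y(dx)=\frac1{Z_\lambda(y)}e^{-|y-Ax|^2/(2\tau^2)-\langle\lambda,\Psi(x)\rangle}dx .
\]
The usual posteriors correspond to $\tau=\sigma$.

\begin{Assumption}\label{ass}
There are $\delta_0>0$ and an open ball on which $\max_i\Psi_i\le-\delta_0$. Moreover, $Z_\lambda(y)<\infty$ for all $y\in\R^n$ and $\lambda\in(0,\infty)^m$.
\end{Assumption}
The second condition is automatic when $A$ is injective, because each $\Psi_i$ has an affine minorant. It also holds for every $A$ when $m=1$ and $T$ is bounded, because $\Psi$ then grows at least linearly.

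\begin{Theorem}\label{thm:main}
Grant Assumption~\ref{ass}, let $\beta^\star\in\R^N$, and suppose $\E|\xi|^2<\infty$. The equations
\begin{equation}\label{eq:calib}
\E\int\Psi_i\,d\Pi_\lambda^y+\frac1{\lambda_i}=0,\qquad i=1,\dots,m,
\end{equation}
have exactly one solution $\lambda_\star\in(0,\infty)^m$, and the following hold.
\begin{enumerate}
\item If $\xi\sim\cN(0,\sigma^2I_n)$, then
\[
\E\,W_A^2\bigl(\Pi_T^y,\Pi_{\lambda_\star}^y\bigr)\le m(\sigma^2+\tau^2).
\]
\item If $m=1$ and $\xi$ satisfies a Poincar\'e inequality with constant $\kappa^2$, then the same expectation is at most $\kappa^2+\tau^2$.
\item The bound in item 1 is optimal. For all $m\ge1$ and $\sigma,\tau,\varepsilon>0$, there is a Gaussian sequence model satisfying Assumption~\ref{ass}, with $\beta^\star\in T$, in which
\[
\inf_{\lambda\in(0,\infty)^m}\E\,W^2\bigl(\Pi_T^y,\Pi_\lambda^y\bigr)\ge m(\sigma^2+\tau^2)-\varepsilon .
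\]
\end{enumerate}
\end{Theorem}

We call $\Pi^y_{\lambda_\star}$ the \emph{surrogate posterior}. Like the multiplier in Theorem~\ref{thm:shang}, $\lambda_\star$ depends on the signal but not on the data. For $\Psi(x)=\sum_j|x_j|-\rho$, the theorem compares the uniform prior on an $\ell_1$ ball with the Bayesian Lasso in prediction norm, with no condition on the design.

For the remaining results we take $A=I_N$, Gaussian noise and $\tau=\sigma$. Let $\widetilde\cR_\post$ and $\widetilde\cR_\mean$ be the risks \eqref{eq:risks} of the surrogate posterior. Both $\mu\mapsto(\int|x-\beta^\star|^2d\mu)^{1/2}$ and $\mu\mapsto|\int x\,d\mu-\beta^\star|$ are $1$-Lipschitz for $W$. Theorem~\ref{thm:main} and Minkowski's inequality therefore give
\begin{equation}\label{eq:transfer}
\bigl|\cR_\post^{1/2}-\widetilde\cR_\post^{1/2}\bigr|\le\sigma\sqrt{2m},\qquad
\bigl|\cR_\mean^{1/2}-\widetilde\cR_\mean^{1/2}\bigr|\le\sigma\sqrt{2m}.
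\end{equation}
So each risk agrees with its surrogate, leading constant included, once it is large compared with $m\sigma^2$.

\paragraph{Generalized Orlicz balls.}
Let $\psi_1,\dots,\psi_N:\R\to[0,+\infty]$ be even, convex, lower semicontinuous and finite near $0$, with $\psi_j(0)=0$. Take
\[
\Psi(x)=\sum_{j=1}^N\psi_j(x_j)-1 .
\]
This class contains the $\ell_q$ ellipsoids, the $\ell_1$ balls and $kB_1^N\cap B_\infty^N$. The surrogate posterior is a product measure, and \eqref{eq:calib} is a single scalar equation. Define
\[
\Bias_j=\bigl(\beta_j^\star-\Prox_{\sigma^2\lambda_\star\psi_j}(\beta_j^\star)\bigr)^2+\min\{|\beta_j^\star|^2,\sigma^2\},\qquad
b_j=\sup\{u\in[0,\sigma]:\lambda_\star\psi_j(u)\le1\}.
\]

\begin{Theorem}\label{thm:rates}
Let
\[
r_\post^2=\sum_{j=1}^N\bigl(\Bias_j+b_j^2\bigr),\qquad
r_\mean^2=\sum_{j=1}^N\Bigl(\Bias_j+\frac{b_j^4}{\sigma^2}\Bigr).
\]
There is an absolute constant $C$ such that $\cR_\post\asymp r_\post^2$ whenever $r_\post\ge C\sigma$, and $\cR_\mean\asymp r_\mean^2$ whenever $r_\mean\ge C\sigma$. No constant depends on $N$, $\sigma$, $\beta^\star$ or the functions $\psi_j$.
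\end{Theorem}
The rates for the LSE in \cite{Cha14,Sha26} carry the same nondegeneracy condition.

\paragraph{Credible balls.}
Coverage depends on leading constants, so it cannot be read from Theorem~\ref{thm:rates}. It does follow from Theorem~\ref{thm:main}, for arbitrary convex constraints.

\begin{Corollary}\label{cor:cover}
Fix $0<p<1$. Let $\mathcal B$ be the closed ball centered at the mean of $\Pi_T^y$ with $\Pi_T^y(\mathcal B)=p$. Put $\Gamma=(\widetilde\cR_\post-\widetilde\cR_\mean)^{1/2}-\widetilde\cR_\mean^{1/2}$. If $\Gamma\ne0$, then
\[
\bigl|\bP(\beta^\star\in\mathcal B)-\one_{\{\Gamma>0\}}\bigr|\lesssim_p\frac{m\sigma^2}{\Gamma^2}.
\]
\end{Corollary}

\subsection{Examples}\label{sec:examples}
In the cases below, \eqref{eq:calib} can be solved up to constants. The details are in Section~\ref{app:examples}.

\begin{Example}\label{ex:lq}
Let $\psi_j(u)=|u/a_j|^q$ with $1\le q<\infty$. Suppose that $\sum_j|\beta_j^\star/a_j|^q\le1-\delta$ for some $\delta>0$, and that $a_j\le\sigma N^{1/q}/40$ for at least half of the indices. Then $\lambda_\star\asymp_{q,\delta}N$, and
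\[
r_\post^2\asymp_{q,\delta}\sum_{j=1}^N\min\Bigl\{|\beta_j^\star|^2,\ \sigma^2+\frac{\sigma^4N^2}{a_j^{2q}}|\beta_j^\star|^{2q-2}\Bigr\}
+\sigma^2\sum_{j=1}^N\min\Bigl\{1,\frac{a_j^2}{\sigma^2N^{2/q}}\Bigr\}.
\]
The formula for $r_\mean^2$ is obtained by squaring the last minimum. On the $\ell_1$ ball of radius $\rho\le\sigma N/40$, for instance,
\[
r_\post^2\asymp_\delta\sum_j\min\bigl\{|\beta_j^\star|^2,(\sigma^2N/\rho)^2\bigr\}+\rho^2/N .
\]
\end{Example}

\begin{Example}\label{ex:sobolev}
In Example~\ref{ex:lq}, take $q=2$ and $a_j=j^{-\alpha/2}$ with $\alpha>1$. Put $N_\star=\sigma^{-2/(\alpha+1)}$ and $J=(\sigma^2N)^{-1/\alpha}$. For a large enough $C=C(\alpha,\delta)$ and $CN_\star\le N\le\sigma^{-2}/C$,
\[
\cR_\post\asymp_{\alpha,\delta}\cR_\mean\asymp_{\alpha,\delta}\sigma^2J+\sum_{j=1}^N|\beta_j^\star|^2\min\bigl\{1,(j/J)^{2\alpha}\bigr\}.
\]
By \cite[Example 2]{Sha26}, the LSE has risk of order $\sigma^2N_\star$ at all of these signals. At $\beta^\star=0$, both Bayesian risks are smaller than this by the factor $(N/N_\star)^{1/\alpha}$. If the only nonzero coordinate is $\beta_j^\star=a_j/2$ with $j=\lceil J\rceil$, they are larger by the factor $N/N_\star$, and Hartigan's bound $N\sigma^2$ is attained up to a constant.

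Thus the posterior and its mode regularize themselves with different strengths. The strength is of order $\sigma^2N_\star$ for the mode. For the posterior it is $\sigma^2\lambda_\star\asymp\sigma^2N$, which grows with the ambient dimension.
\end{Example}

\subsection{Comments}

\begin{Remark}[Zero temperature]
Let $A=I_N$. Apply Lemma~\ref{lem:ibp} with $x_0$ the mode, and use strong convexity. This shows that $\Pi_T^y$ and $\Pi_\lambda^y$ are within $W$-distance $\tau\sqrt N$ of their modes. Letting $\tau\to0$ in Theorem~\ref{thm:main} gives
\[
\inf_{\ell\in(0,\infty)^m}\E\bigl|\hat\beta-\Prox_{\langle\ell,\Psi\rangle}(y)\bigr|^2\le m\sigma^2 ,
\]
which is the bound of Theorem~\ref{thm:shang} when $m=1$. For one constraint and Poincar\'e noise, the infimum is at most $\kappa^2$. The corresponding bound in \cite[Remark 3]{Sha26} is $2\kappa^2$.
\end{Remark}

\begin{Remark}[The choice of distance]
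In the construction of Section~\ref{sec:lower}, one coordinate concentrates at a point under $\Pi_T^y$, while it is Gaussian with variance $\tau^2$ under every $\Pi_\lambda^y$. The total variation distance therefore tends to $1$, and the relative entropy tends to infinity. So Theorem~\ref{thm:main} cannot be obtained from an entropy bound and a transport--entropy inequality.
\end{Remark}

The proof has three steps. First, we write $\Pi_\lambda^y$ as a mixture of uniform-prior posteriors on the sets $\{\Psi\le t\}$. Equation \eqref{eq:calib} then says that the random level $t$ has mean zero. For a single fixed measure, this is the choice of level made in \cite{KM18}.

Second, we realize all the posteriors on one probability space through their Knothe maps. In the resulting Hilbert space, each posterior behaves like a proximal operator of $y$. This step uses Knothe's transport argument \cite{Kno57}, a common reference measure as in the generalized geodesics of \cite{AGS08}, and the reflection $2\Prox-\mathrm{Id}$ of monotone operator theory \cite{BC11}. It bounds the cost by $m\tau^2+\tr\Cov(y)$ under \emph{any} law of $y$ that centers the level. The two terms add without a cross term, which is why the final constant is optimal.

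Third, the trace has the size of the dimension, so we split the law of $y$ into nearly $m$-dimensional pieces, each of which still centers the level. For Gaussian noise we use the bisection method of \cite{GM87,LS93,Gro03}. For Poincar\'e noise we use localization by $L^1$ optimal transport, an idea from \cite{Kla17}.

\section{Analysis of the posterior: proof of Theorem~\ref{thm:main}}\label{sec:analysis}

Replacing $(A,y)$ by $(A/\tau,y/\tau)$ leaves both posteriors unchanged and divides $W_A$, $\sigma$ and $\kappa$ by $\tau$. We therefore take $\tau=1$ until Section~\ref{sec:lower}.

\subsection{Preliminaries}

Define $f_\lambda:\R^n\to\R^m$ by $f_\lambda(y)_i=\int\Psi_i\,d\Pi_\lambda^y+1/\lambda_i$.

\begin{Lemma}\label{lem:calib}
Each $f_\lambda$ is continuous and satisfies $|f_\lambda(y)|\le C_\lambda(1+|y|^2)$. The equation $\E f_\lambda(y)=0$ has a unique solution in $(0,\infty)^m$.
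\end{Lemma}
\begin{proof}
The function $e^{|y|^2/2}Z_\lambda(y)$ is a Laplace transform that is finite on an open set. Hence it is smooth and log-convex there. By (F1), $\log Z_\lambda(y)$ is concave in $y$. These two facts give $|\log Z_\lambda(y)|\le C_\lambda(1+|y|^2)$.

The function $F(\lambda,y)=\log Z_\lambda(y)-\sum_i\log\lambda_i$ is strictly convex in $\lambda$, and $\nabla_\lambda F=-f_\lambda$. The partial derivatives of a convex function lie between its difference quotients. This gives the growth bound on $f_\lambda$ and justifies differentiating $\E F(\lambda,y)$ under the expectation.

Restricting the integral $Z_\lambda(y)$ to the ball in Assumption~\ref{ass} gives
\[
\E F(\lambda,y)\ge\sum_i(\delta_0\lambda_i-\log\lambda_i)-C ,
\]
with $C$ independent of $\lambda$. So $\E F(\cdot,y)$ attains its minimum in $(0,\infty)^m$. By strict convexity, the minimizer is its only critical point.
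\end{proof}

We next recall Knothe maps. Let $p$ be a log-concave probability density on $\R^d$, restricted to the interior of its support. Its Knothe map $X:(0,1)^d\to\R^d$ is defined one coordinate at a time: $X_k(u_1,\dots,u_k)$ is the $u_k$-quantile of the $k$-th coordinate, given that the earlier coordinates equal $X_1,\dots,X_{k-1}$. The map sends Lebesgue measure to $p$, so it lies in $L^2$. By (F1), each conditional density is positive and continuous on an open interval. Hence $X_k$ is increasing and $C^1$ in $u_k$, and
\begin{equation}\label{eq:jac}
\prod_{k=1}^d\partial_kX_k=\frac1{p(X)} .
\end{equation}

\begin{Lemma}\label{lem:knothe}
Let $V:\R^m\times\R^d\to\R\cup\{+\infty\}$ be convex and lower semicontinuous, and let $L$ be an $n\times d$ matrix. Set
\[
U_{t,y}(x)=\tfrac12|y-Lx|^2+V(t,x),\qquad\phi(t,y)=-\log\int e^{-U_{t,y}(x)}dx .
\]
Suppose that $\phi$ is finite on $D\times\R^n$, where $D$ is open and convex. Let $X_{t,y}$ be the Knothe map of the density $e^{\phi(t,y)-U_{t,y}}$, and put $H_{t,y}=2LX_{t,y}-y$. Then $\phi$ is convex on $D\times\R^n$, and there are subgradients $g(t,y)$ of $\phi(\cdot,y)$ at $t$ such that
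\begin{equation}\label{eq:reflect}
\|H_{t,y}-H_{t',y'}\|^2\le|y-y'|^2+4\langle g(t,y)-g(t',y'),t-t'\rangle
\end{equation}
for all $t,t'\in D$ and $y,y'\in\R^n$.
\end{Lemma}
\begin{proof}
Write $X=X_{t,y}$, $X'=X_{t',y'}$, $\Delta=L(X-X')$ and $h=y-y'$. For $0<s<1$, let $(t^s,y^s,X^s)=(1-s)(t,y,X)+s(t',y',X')$.

The map $X^s$ is triangular, and its $k$-th coordinate is increasing and $C^1$ in $u_k$. Substituting one variable at a time gives
\[
e^{-\phi(t^s,y^s)}\ge\int_{(0,1)^d}e^{-U_{t^s,y^s}(X^s)}\prod_k\partial_kX^s_k\,du .
\]
By the arithmetic--geometric mean inequality and \eqref{eq:jac},
\[
\prod_k\partial_kX_k^s\ge\exp\Bigl((1-s)\bigl[U_{t,y}(X)-\phi(t,y)\bigr]+s\bigl[U_{t',y'}(X')-\phi(t',y')\bigr]\Bigr).
\]
Since $V$ is convex,
\[
(1-s)U_{t,y}(X)+sU_{t',y'}(X')-U_{t^s,y^s}(X^s)\ge\tfrac12s(1-s)|\Delta-h|^2 .
\]
Combining these three bounds with Jensen's inequality yields
\begin{equation}\label{eq:strong}
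\phi(t^s,y^s)\le(1-s)\phi(t,y)+s\phi(t',y')-\tfrac12s(1-s)\|\Delta-h\|^2 .
\end{equation}
In particular, $\phi$ is convex.

Choose a subgradient of $\phi$ at each point of $D\times\R^n$, and call its first component $g(t,y)$. Since $\phi$ is smooth in $y$, the second component is $\nabla_y\phi(t,y)=y-\int LX_{t,y}\,du$. Bound the left side of \eqref{eq:strong} from below using the subgradient at $(t,y)$, divide by $s$, and let $s\to0$. This gives
\[
\tfrac12\|\Delta-h\|^2\le\phi(t',y')-\phi(t,y)+\langle g(t,y),t-t'\rangle+\langle\nabla_y\phi(t,y),h\rangle .
\]
Adding the same inequality with the two points exchanged, we obtain
\[
\|\Delta-h\|^2\le\langle g(t,y)-g(t',y'),t-t'\rangle+|h|^2-\langle\Delta,h\rangle_{L^2}.
\]
Thus $\|\Delta\|^2-\langle\Delta,h\rangle_{L^2}\le\langle g(t,y)-g(t',y'),t-t'\rangle$. Since $H_{t,y}-H_{t',y'}=2\Delta-h$, this is \eqref{eq:reflect}.
\end{proof}

\subsection{Lifting: from a Gibbs prior to a random constraint level}

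Fix $\lambda\in(0,\infty)^m$, and let $T_t=\{\Psi\le t\}$ for $t\in\R^m$. Consider the log-concave probability measure
\[
P^y(dt,dx)=\frac{\lambda_1\cdots\lambda_m}{Z_\lambda(y)}\,e^{-|y-Ax|^2/2-\langle\lambda,t\rangle}\one_{\{\Psi(x)\le t\}}\,dt\,dx .
\]
Its $x$-marginal is $\Pi_\lambda^y$. Given $x$, the variable $t_i-\Psi_i(x)$ is exponential with mean $1/\lambda_i$. Hence the mean of $t$ under $P^y$ is $f_\lambda(y)$. Given $t$, the law of $x$ is $\Pi_{T_t}^y$. The density of $t$ is
\[
p_y(t)\propto e^{-\phi(t,y)-\langle\lambda,t\rangle},\qquad\text{where}\quad\phi(t,y)=-\log\int_{T_t}e^{-|y-Ax|^2/2}dx .
\]

Let $D$ be the interior of the convex set $\{t:\operatorname{vol}(T_t)>0\}$. It carries all the mass of $p_y$, and $0\in D$ by Assumption~\ref{ass}. The last integral is at most $e^{\langle\lambda,t\rangle}Z_\lambda(y)$, so $\phi$ is finite on $D\times\R^n$. Lemma~\ref{lem:knothe} therefore applies with $L=A$, and with $V(t,x)$ equal to $0$ on $\{\Psi(x)\le t\}$ and to $+\infty$ elsewhere. From now on, $X_{t,y}$, $H_{t,y}$ and $g$ refer to this choice.

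Let $\mathsf t_y$ be the Knothe map of $p_y$. For $(z,w)\in(0,1)^m\times(0,1)^N$, define
\[
\hat X_y(z,w)=X_{0,y}(w),\qquad\tilde X_y(z,w)=X_{\mathsf t_y(z),y}(w).
\]
These have laws $\Pi_T^y$ and $\Pi_\lambda^y$. Put $\hat H_y=2A\hat X_y-y$ and $\tilde H_y=2A\tilde X_y-y$. Then
\begin{equation}\label{eq:coupling}
W_A^2(\Pi_T^y,\Pi_\lambda^y)\le\|A\tilde X_y-A\hat X_y\|^2=\tfrac14\|\tilde H_y-\hat H_y\|^2 .
\end{equation}

\begin{Proposition}\label{prop:three}
For all $y,y'\in\R^n$,
\begin{gather}
\|\hat H_y-\hat H_{y'}\|\le|y-y'|,\qquad\|\tilde H_y-\tilde H_{y'}\|\le|y-y'|,\label{eq:lip}\\
\|\tilde H_y-\hat H_{y'}\|^2\le|y-y'|^2+4m-4\bigl\langle\lambda+g(0,y'),f_\lambda(y)\bigr\rangle.\label{eq:mixed}
\end{gather}
\end{Proposition}
\begin{proof}
The first bound is \eqref{eq:reflect} with $t=t'=0$.

For the second, observe that $(\mathsf t_y,\tilde X_y)$ is the Knothe map of $P^y$. Apply Lemma~\ref{lem:knothe} again, now in dimension $m+N$ with integration variable $(t,x)$ and $L(t,x)=Ax$. The convex potential is $\langle\lambda,t\rangle$ on $\{\Psi(x)\le t\}$ and $+\infty$ elsewhere. It involves no outer parameter, so the last term of \eqref{eq:reflect} vanishes.

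For the third, write $p_y=e^{-U}$. Then $g(t,y)=\nabla U(t)-\lambda$ for almost every $t\in D$. By \eqref{eq:reflect},
\begin{align*}
\|\tilde H_y-\hat H_{y'}\|^2&=\int\|H_{t,y}-H_{0,y'}\|^2p_y(t)\,dt\\
&\le|y-y'|^2+4\int\bigl\langle\nabla U(t)-\lambda-g(0,y'),t\bigr\rangle p_y(t)\,dt .
\end{align*}
Lemma~\ref{lem:ibp} with $x_0=0$ gives $\int\langle\nabla U(t),t\rangle p_y(t)\,dt\le m$. Since $\int t\,p_y(t)\,dt=f_\lambda(y)$, we obtain \eqref{eq:mixed}.
\end{proof}

\subsection{Surrogate posterior: the upper bounds}

Call a probability measure $\nu$ on $\R^n$ \emph{balanced} if it has a finite second moment and $\int f_\lambda\,d\nu=0$. For $\lambda=\lambda_\star$, the law of the observation is balanced.

\subsubsection{Deterministic argument}

\begin{Proposition}\label{prop:balanced}
If $\nu$ is balanced, then $\int W_A^2(\Pi_T^y,\Pi_\lambda^y)\,\nu(dy)\le m+\tr\Cov(\nu)$.
\end{Proposition}
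\begin{proof}
Let $S=\iint|y-y'|^2\nu(dy)\nu(dy')=2\tr\Cov(\nu)$. Fix $y'$ and integrate \eqref{eq:mixed} in $y$. The last term disappears because $\nu$ is balanced. Integrating next in $y'$ gives
\begin{equation}\label{eq:offdiag}
\iint\|\tilde H_y-\hat H_{y'}\|^2\,\nu(dy)\nu(dy')\le S+4m .
\end{equation}
To pass to the diagonal $y=y'$, we use the Hilbert space identity
\begin{align*}
\|\tilde H_y-\hat H_y\|^2+\|\tilde H_{y'}-\hat H_{y'}\|^2
={}&\|\tilde H_y-\hat H_{y'}\|^2+\|\tilde H_{y'}-\hat H_y\|^2\\
&-2\bigl\langle\tilde H_y-\tilde H_{y'},\hat H_y-\hat H_{y'}\bigr\rangle_{L^2}.
\end{align*}
By \eqref{eq:lip}, the last term is at most $2|y-y'|^2$ in absolute value. Integrating against $\nu\otimes\nu$ and using \eqref{eq:offdiag}, we get
\[
\int\|\tilde H_y-\hat H_y\|^2\,\nu(dy)\le2S+4m=4\bigl(\tr\Cov(\nu)+m\bigr).
\]
The claim now follows from \eqref{eq:coupling}.
\end{proof}

\subsubsection{Stochastic argument}

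\begin{Proposition}\label{prop:split}
Let $\lambda=\lambda_\star$, and let $\mu$ be the law of $y$.
\begin{enumerate}
\item Under the hypothesis of item 1 of Theorem~\ref{thm:main}, for each $\varepsilon>0$, $\mu$ is a mixture of balanced measures $\nu$ over which $\tr\Cov(\nu)$ averages at most $m\sigma^2+\varepsilon$.
\item Under the hypotheses of item 2, $\mu$ is such a mixture with average at most $\kappa^2$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Write $f=f_{\lambda_\star}$.

\emph{Item 1.} If $n\le m$, take $\mu$ itself. Otherwise we build nested finite partitions $\mathcal P_k$ of $\R^n$, up to null sets, starting from $\mathcal P_0=\{\R^n\}$. Every cell $Q$ will be convex, with $\mu(Q)>0$ and $\int_Qf\,d\mu=0$.

Given a cell $Q$, let $c_Q$ be the mean of $\mu(\cdot\mid Q)$. Let $s_1(Q)\ge\dots\ge s_n(Q)$ be the eigenvalues of its covariance. By (F2), $s_1(Q)\le\sigma^2$. On the unit sphere of the span of the first $m+1$ eigenvectors, consider
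\[
\theta\longmapsto\int_Qf(y)\one_{\{\langle y-c_Q,\theta\rangle>0\}}\,\mu(dy)\in\R^m .
\]
This map is continuous, and it is odd because $\int_Qf\,d\mu=0$. By the Borsuk--Ulam theorem, it vanishes at some $\theta$. Split $Q$ according to the sign of $Y=\langle y-c_Q,\theta\rangle$. Both halves are convex and have positive measure, and $f$ integrates to zero on each. Doing this for every cell defines $\mathcal P_{k+1}$.

Let $M_k=\E[y\mid\mathcal P_k]$. Given $Q$, the variable $Y$ is centered and log-concave, and $\langle M_{k+1}-M_k,\theta\rangle$ is its conditional mean given its sign. By Jensen's inequality and (F3),
\[
\E\bigl[|M_{k+1}-M_k|^2\mid Q\bigr]\ge\bigl(\E[|Y|\mid Q]\bigr)^2\gtrsim\E[Y^2\mid Q]\ge s_{m+1}(Q).
\]
Martingale increments are orthogonal, so $\sum_k\E|M_{k+1}-M_k|^2\le n\sigma^2$. Hence $\sum_{Q\in\mathcal P_k}\mu(Q)s_{m+1}(Q)\to0$. The covariance on $Q$ has trace at most $m\sigma^2+ns_{m+1}(Q)$. For large $k$, the measures $\mu(\cdot\mid Q)$ with $Q\in\mathcal P_k$ therefore give the required mixture.

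\emph{Item 2.} Here $f$ is real-valued, and the measures $f_+\mu$ and $f_-\mu$ have equal mass. They have finite first moments, because $f$ grows at most quadratically and a Poincar\'e inequality makes all moments finite. By (F4), there are a coupling $\gamma$ of these measures and a $1$-Lipschitz function $u$ such that $u(a)-u(b)=|a-b|$ for $\gamma$-almost every $(a,b)$. The marginals of $\gamma$ give
\[
\mu=\one_{\{f=0\}}\mu+\int\Bigl(\frac{\delta_a}{f(a)}+\frac{\delta_b}{|f(b)|}\Bigr)\gamma(da,db).
\]
The measure in parentheses integrates $f$ to $1-1=0$. After normalization, the display thus writes $\mu$ as a mixture of balanced measures $\nu$, each supported on one or two points. On each support $u$ is an isometry, so $\tr\Cov(\nu)=\Var_\nu(u)$. By the law of total variance, the average of $\Var_\nu(u)$ is at most $\Var_\mu(u)\le\kappa^2$.
\end{proof}

\begin{proof}[End of the proof of items 1 and 2 of Theorem~\ref{thm:main}]
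Lemma~\ref{lem:calib} gives $\lambda_\star$. Apply Proposition~\ref{prop:balanced} to each component of the mixture in Proposition~\ref{prop:split}, and average. The resulting bounds are $m+m\sigma^2+\varepsilon$ and $1+\kappa^2$. Let $\varepsilon\to0$ and undo the normalization $\tau=1$.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

We now prove item 3, starting with $m=1$. Put $v=\sigma^2+\tau^2$. For $a>0$ and $x=(x_0,x')\in\R\times\R^k$, let
\[
\Psi(x)=\frac{a|x'|^2}{kv}-x_0,\qquad\beta^\star=0\in T .
\]
Assumption~\ref{ass} holds. Under $\Pi_T^y$, the density of $x_0$ is proportional to
\[
e^{-(x_0-y_0)^2/(2\tau^2)}\;\bP_G\Bigl(\frac{a|y'+\tau G|^2}{kv}\le x_0\Bigr),\qquad G\sim\cN(0,I_k).
\]
Realize the observations for all $k$ on one infinite noise sequence. By the law of large numbers, almost surely the second factor tends to $\one_{\{x_0>a\}}$ for all $x_0\ne a$ as $k\to\infty$. So the law of $x_0$ converges in total variation to $\cN(y_0,\tau^2)$ conditioned on $(a,\infty)$. Under this limit law, $x_0-a\to0$ in probability as $a\to\infty$. Given $\zeta>0$, we may therefore choose first $a$ and then $k$ so that
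\[
\E\,\Pi_T^y(|x_0-a|>\zeta)\le\zeta .
\]

The function $u(x)=\min\{(|x_0-a|-\zeta)_+,\zeta^{-1/4}\}$ is $1$-Lipschitz, and $\E\int u^2d\Pi_T^y\le\zeta^{1/2}$. Under $\Pi_\lambda^y$, we have $x_0\sim\cN(y_0+\tau^2\lambda,\tau^2)$. After averaging over $y$, this becomes $\cN(\tau^2\lambda,v)$. Hence, for every $\lambda$, the variable $|x_0-a|$ stochastically dominates $\sqrt v|G_0|$, where $G_0\sim\cN(0,1)$. By Minkowski's inequality,
\begin{align*}
\bigl(\E W^2(\Pi_T^y,\Pi_\lambda^y)\bigr)^{1/2}
&\ge\Bigl(\E\int u^2d\Pi_\lambda^y\Bigr)^{1/2}-\Bigl(\E\int u^2d\Pi_T^y\Bigr)^{1/2}\\
&\ge\Bigl(\E\min\bigl\{(\sqrt v|G_0|-\zeta)_+^2,\zeta^{-1/2}\bigr\}\Bigr)^{1/2}-\zeta^{1/4}.
\end{align*}
The right side does not depend on $\lambda$, and it tends to $\sqrt v$ as $\zeta\to0$.

For general $m$, impose this constraint on each of $m$ disjoint blocks of coordinates. Both posteriors factor over the blocks, and $W^2$ is at least the sum of the squared distances between the block marginals. This completes the proof of Theorem~\ref{thm:main}.\qed

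\section{Summary and Outlook}

Self-regularization is a property of the entire uniform-prior posterior. Each convex constraint costs at most $\sigma^2$ for the randomness of the data and $\tau^2$ for the randomness of the posterior draw, and both costs can be incurred in full at the same time. On generalized Orlicz balls the surrogate is a product measure, which leads to explicit two-sided rates at each signal.

Two cases are not settled here. We do not know whether the bound $m(\kappa^2+\tau^2)$ holds for Poincar\'e noise when $m\ge2$. By Proposition~\ref{prop:balanced}, it would suffice to extend item 2 of Proposition~\ref{prop:split}, with $m\kappa^2$ in place of $\kappa^2$. Also, Theorem~\ref{thm:rates} does not identify risks of order smaller than $\sigma^2$.

\appendix
\section{Proofs of Theorem~\ref{thm:rates} and Corollary~\ref{cor:cover}}\label{app:rates}

\subsection{Proof of Theorem~\ref{thm:rates}}

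By \eqref{eq:transfer}, it suffices to show that $\widetilde\cR_\post\asymp r_\post^2$ and $\widetilde\cR_\mean\asymp r_\mean^2$. All four quantities are sums over coordinates. We fix a coordinate, drop its index, and rescale so that $\sigma=1$. By symmetry we may assume $\beta:=\beta_j^\star\ge0$.

Let $h=\lambda_\star\psi_j$ and $\pi_y(dx)\propto e^{-(x-y)^2/2-h(x)}dx$. Denote the mean, variance and mode of $\pi_y$ by $M(y)$, $v(y)$ and $\eta(y)=\Prox_h(y)$. Put $d=\beta-\eta(\beta)\in[0,\beta]$, so that $\Bias=d^2+\min\{\beta^2,1\}$. With $y=\beta+\xi$ and $R=\E(M(y)-\beta)^2$, we must prove
\begin{equation}\label{eq:scalar}
R\asymp\Bias+b^4,\qquad R+\E v(y)\asymp\Bias+b^2 .
\end{equation}

The function $M$ is odd, and $M'=v\in(0,1]$ by (F2). The derivative $v'$ is the third central moment of $\pi_y$, so (F3) gives $|v'|\lesssim v^{3/2}\le v$. Next,
\begin{equation}\label{eq:norm}
2e^{-3/2}b\le\int e^{-x^2/2-h(x)}dx\le4b .
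\end{equation}
The lower bound comes from the interval $(-b,b)$. The upper bound is clear if $b=1$. If $b<1$, it holds because convexity gives $h(x)\ge|x|/b$ for $|x|>b$. By (F3), \eqref{eq:norm} implies $v(0)\asymp b^2$. Integrating the bound on $v'/v$, we obtain
\begin{equation}\label{eq:v}
b^2e^{-C|y|}\lesssim v(y)\lesssim b^2e^{C|y|}\qquad(y\in\R),
\end{equation}
with $C$ absolute. As in \cite{Sha26}, the lower bounds below come from one-sided events for the noise.

\emph{Case $\beta\le1$.} Here $\Bias\asymp\beta^2$. By \eqref{eq:v}, $\E v(y)\asymp b^2$ and $|M(y)|\lesssim b^2|y|e^{C|y|}$. Hence $R\lesssim\beta^2+b^4$. On $\{\xi\le-2\}$ we have $y\le-1$, so
\[
\beta-M(y)\ge\beta+M(1)\gtrsim\beta+b^2 .
\]
Thus $R\gtrsim\beta^2+b^4$, and \eqref{eq:scalar} follows since $b\le1$.

\emph{Case $\beta>1$.} Here $\Bias=d^2+1$. By the mean--mode inequality in (F3),
\[
|\beta-M(y)-d|\le|\eta(\beta)-M(\beta)|+|M(\beta)-M(y)|\le\sqrt3+|\xi| .
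\]
Hence $R+1\asymp d^2+1$. On $\{\xi\le-1\}$ we have $M(y)\le M(\beta-1)\le\beta-1$, so $R\gtrsim1$. Therefore $R\asymp\Bias$. Since $b\le1$ and $v\le1$, this gives \eqref{eq:scalar}.\qed

\subsection{Proof of Corollary~\ref{cor:cover}}

Let $\bar x(y)$ be the mean of $\Pi_T^y$ and $r(y)$ the radius of $\mathcal B$. Put $e(y)=|\bar x(y)-\beta^\star|$ and $s(y)=(\tr\Cov\Pi_T^y)^{1/2}$. We use the elementary bound $\E(Y-\sqrt{\E Y^2})^2\le2\Var Y$, valid for $Y\ge0$.

By (F2), $|x-\bar x(y)|$ has variance at most $\sigma^2$ under $\Pi_T^y$. Chebyshev's inequality then gives $|r(y)-s(y)|\lesssim_p\sigma$. By \eqref{eq:lip}, the map $y\mapsto\Pi_T^y$ is $1$-Lipschitz for $W$. So $e$ and $s$ are $1$-Lipschitz in $y$, and each has variance at most $\sigma^2$. Finally, arguing as for \eqref{eq:transfer},
\[
\bigl|(\E e^2)^{1/2}-\widetilde\cR_\mean^{1/2}\bigr|\le\sigma\sqrt{2m},\qquad
\bigl|(\E s^2)^{1/2}-(\widetilde\cR_\post-\widetilde\cR_\mean)^{1/2}\bigr|\le\sigma\sqrt{2m}.
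\]
Altogether, $\E(r-e-\Gamma)^2\lesssim_pm\sigma^2$. Since $\beta^\star\in\mathcal B$ exactly when $r-e\ge0$, Markov's inequality finishes the proof.\qed

\section{Auxiliary lemmas}\label{app:aux}

\subsection{Probabilistic tools}\label{app:tools}

We use the following published results.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem; see \cite{BL76}).
\item[(F2)] If $V$ is convex, possibly taking the value $+\infty$, then a probability density proportional to $e^{-|x-y|^2/(2\sigma^2)-V(x)}$ satisfies a Poincar\'e inequality with constant $\sigma^2$ \cite{BL76}.
\item[(F3)] Let $Y$ be a centered real random variable with a log-concave density $p$. Then $\E|Y|^3\lesssim(\E Y^2)^{3/2}\lesssim(\E|Y|)^3$. If $p$ is even, then $\E Y^2\asymp p(0)^{-2}$; see \cite[Chapter 2]{BGVV14}. A mode of $p$ has absolute value at most $(3\E Y^2)^{1/2}$ \cite{JR51}.
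\item[(F4)] Two finite measures on $\R^n$ with equal mass and finite first moments admit a coupling $\gamma$ and a $1$-Lipschitz function $u$ such that $u(a)-u(b)=|a-b|$ holds $\gamma$-almost everywhere (Kantorovich--Rubinstein duality; see \cite[Chapter 5]{Vil09}).
\end{itemize}

The next lemma is a standard integration by parts. We prove it because our densities need not be smooth or vanish at the boundary.

\begin{Lemma}\label{lem:ibp}
Let $e^{-U}$ be a log-concave probability density on $\R^d$, and suppose $U(x_0)<\infty$. Then $\langle\nabla U(x),x-x_0\rangle$ is integrable against $e^{-U}$, and its integral is at most $d$.
\end{Lemma}
\begin{proof}
For $0<r<1$ and $U(x)<\infty$, let
\[
q_r(x)=\frac{U(x)-U(x_0+r(x-x_0))}{1-r}.
\]
A change of variables gives $\int e^{(1-r)q_r}e^{-U}\le r^{-d}$. By Jensen's inequality, $\int q_re^{-U}\le d\log(1/r)/(1-r)$. By convexity, $q_r(x)\ge U(x)-U(x_0)$, which is bounded below because a log-concave density is bounded. As $r\uparrow1$, $q_r(x)$ increases almost everywhere to $\langle\nabla U(x),x-x_0\rangle$. Monotone convergence completes the proof.
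\end{proof}

\subsection{Computation of the examples in Section~\ref{sec:examples}}\label{app:examples}

\paragraph{Example~\ref{ex:lq}.}
We first bound $\lambda_\star$ from above. Apply Lemma~\ref{lem:ibp} to $\Pi_{\lambda_\star}^y$ with $x_0=\beta^\star$. By the convexity of $\Psi$,
\[
\sigma^{-2}\int\langle x-y,x-\beta^\star\rangle\,d\Pi_{\lambda_\star}^y+\lambda_\star\int\bigl(\Psi(x)-\Psi(\beta^\star)\bigr)d\Pi_{\lambda_\star}^y\le N .
\]
Gaussian integration by parts gives $\E\langle\xi,\int x\,d\Pi_{\lambda_\star}^y\rangle=\E\tr\Cov\Pi_{\lambda_\star}^y$. So the first integral has expectation $\widetilde\cR_\mean\ge0$. By \eqref{eq:calib}, the second term has expectation at least $\delta\lambda_\star-1$. Hence $\lambda_\star\le(N+1)/\delta$.

For the lower bound, let $\pi_{j,y_j}$ be the $j$-th factor of the surrogate posterior, and note that $b_j=\min\{\sigma,a_j\lambda_\star^{-1/q}\}$. By \eqref{eq:norm},
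\[
\pi_{j,0}(|x|\le b_j/9)\le e^{3/2}/9<1/2 .
\]
The law of $|x|$ under $\pi_{j,y_j}$ has a density proportional to $\cosh(y_jx/\sigma^2)$ with respect to its law under $\pi_{j,0}$. This density is nondecreasing in $|x|$, so $\int|x|^qd\pi_{j,y_j}\ge\frac12(b_j/9)^q$. Equation \eqref{eq:calib} and the condition on the $a_j$ now give
\[
1>\frac1{2\cdot9^q}\sum_j\min\Bigl\{\frac{\sigma^q}{a_j^q},\frac1{\lambda_\star}\Bigr\}\ge\frac1{4\cdot9^q}\min\Bigl\{40^q,\frac N{\lambda_\star}\Bigr\}.
\]
Since $40^q>4\cdot9^q$, it follows that $\lambda_\star\ge N/(4\cdot9^q)$.

It remains to evaluate $d_j=|\beta_j^\star-\eta_j|$, where $\eta_j=\Prox_{\sigma^2\lambda_\star\psi_j}(\beta_j^\star)$. For $q>1$, the first-order condition is $d_j=q\sigma^2\lambda_\star a_j^{-q}|\eta_j|^{q-1}$. Considering separately the cases $|\eta_j|\ge|\beta_j^\star|/2$ and $|\eta_j|<|\beta_j^\star|/2$, as in \cite{Sha26}, gives
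\[
d_j\asymp_q\min\bigl\{|\beta_j^\star|,\ \sigma^2\lambda_\star a_j^{-q}|\beta_j^\star|^{q-1}\bigr\}.
\]
For $q=1$, this is the soft-thresholding formula. Substituting $d_j$, $b_j$ and $\lambda_\star\asymp_{q,\delta}N$ into the definitions of $r_\post^2$ and $r_\mean^2$ gives the stated expressions.

\paragraph{Example~\ref{ex:sobolev}.}
For $j\ge N/2$, we have $a_j\le(N/2)^{-\alpha/2}\le\sigma\sqrt N/40$ once $N\ge CN_\star$. So Example~\ref{ex:lq} applies, with $a_j^2/(\sigma^2N)=(J/j)^\alpha$ and $C^{1/\alpha}\le J\le N$.

Since $\alpha>1$, both $\sum_j\min\{1,(J/j)^\alpha\}$ and $\sum_j\min\{1,(J/j)^{2\alpha}\}$ are of order $J$. The first sum in Example~\ref{ex:lq} differs from $\sum_j|\beta_j^\star|^2\min\{1,(j/J)^{2\alpha}\}$ by at most $\sigma^2J$. For large $C$, the bound $J\ge C^{1/\alpha}$ ensures the nondegeneracy conditions of Theorem~\ref{thm:rates}. The comparisons with the LSE follow from $J=N_\star(N_\star/N)^{1/\alpha}$ and $J^{-\alpha}=\sigma^2N$.

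\end{document}
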